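# A Simpler Proof of the Mansour–McAllester Bound for Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the compositional generalization bound for decision trees due to Mansour and McAllester. The proof counts correct predictions instead of errors. Only upper tails of binomial counts then arise, and these can be bounded directly in terms of the observed counts. We obtain the bound with its stated constants, and in a stronger form: two of its five terms disappear, and the tree may have nodes that no example reaches.

## 1 Introduction

A large decision tree can fit its training sample well and still predict badly. The usual safeguard is a penalty for size. If a tree $T$ is described by $|T|$ bits, then with probability at least $1-\delta$ over a sample $S$, the true error $\epsilon(T)$ and the training error $\hat\epsilon(T)$ satisfy the following (see [McA98]).

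$$\forall T\quad \epsilon(T)\le\hat\epsilon(T)+\sqrt{\frac{(\ln 2)|T|+\ln(1/\delta)}{2|S|}}\tag{1}$$

This penalty ignores how the sample is spread over the tree. Mansour and McAllester [MM00] showed that one may cut the tree into subtrees and charge each subtree according to its own size and the number of examples that reach it. The leading constant of (1) is preserved, and the cut may be chosen after seeing the sample. Our aim is to simplify the proof of their theorem.

Their proof has two parts. The first bounds the error rate of a subtree by conditioning on the number of examples reaching it, a device also used by Kearns and Mansour [KM98]. The second bounds the probability of reaching a node from above in terms of its observed frequency. This requires a lower-tail Chernoff bound, in which the deviation depends on the unknown probability. The unknown is eliminated by solving a quadratic inequality, and the resulting terms are carried through two corollaries and a final calculation. We keep the conditioning device and show that the inversion is unnecessary.

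Related bounds have appeared since. Scott and Nowak [SN03, SN06] use spatial decompositions of this kind to obtain near-minimax rates for dyadic trees. Cohen, Kontorovich and Wolfer [CKW20] bound total variation distance by a sum of square roots of observed frequencies. The closest precedent for our idea is in Kawaguchi, Deng, Luh and Huang [KDLH22]. For a fixed partition, they bound the mass of the empty cells from above by bounding the mass of the occupied cells from below. We pass to the complement for the whole error rate. We know of no earlier simplification of the proof in [MM00].

To see why the complement helps, note that over-fitting can be described in two ways: the sample contains too few errors, or it contains too many correct predictions. For the whole tree these descriptions are the same, but they lead to different problems at a single node. The deviation of a count from its mean is governed by the square root of the larger of the two. For a count that is too small, the larger is the unknown mean. For a count that is too large, it is the count itself, which we observe. So counting correct predictions produces a sample-dependent bound from the start.

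Section 2 recalls the two textbook Chernoff bounds that we use. Section 3 states the theorem and checks that it contains the theorem of [MM00]. Section 4 gives the proof.

## 2 Model and Preliminaries

We use the setting of [MM00]. A sample $S$ consists of $m=|S|\ge 1$ independent draws $\langle x,y\rangle$ from a distribution $D$ on $\mathcal X\times\{0,1\}$. For $\delta\in(0,1)$, we write $\forall^\delta S\ \Phi[S]$ when $\Phi[S]$ has probability at least $1-\delta$.

Fix a countable set $\mathcal H$ of predicates on $\mathcal X$. Let $T(\mathcal H)$ be the set of finite binary decision trees with tests from $\mathcal H$ and leaf labels in $\{0,1\}$. Let $C(\mathcal H)$ be the set of finite conjunctions of these predicates and their negations. Trees and conjunctions have prefix-free codes, with lengths $|T|$ and $|A|$. Any such codes will do, including those of [MM00], because we use only the Kraft inequalities

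$$\sum_{T\in T(\mathcal H)}2^{-|T|}\le 1,\qquad \sum_{A\in C(\mathcal H)}2^{-|A|}\le 1 .$$

The true error $\epsilon(T)$ is $\Pr_D[T(x)\ne y]$, and $\hat\epsilon(T)$ is the fraction of $S$ that $T$ misclassifies. We write $S_A$ for the examples of $S$ satisfying $A$, counted with multiplicity. For a node $v$ of $T$, let $T_v$ be the subtree rooted at $v$, let $A_v$ be the conjunction describing the path to $v$, and let $S_v=S_{A_v}$.

A *root fragment* $R$ of $T$ is a subtree that contains the root and in which every node has both of its children or neither. Its set of leaves is $L(R)$. Every instance $x$ reaches exactly one $v\in L(R)$, and for that node $T(x)=T_v(x)$.

We need the additive and relative Chernoff bounds, both for the upper tail.

**Lemma 1** *Let $X$ be binomial with $\ell\ge1$ trials and mean $\mu$, and let $d>0$. Then*

$$\text{(a)}\quad \Pr[X\ge\mu+d]\le e^{-2d^2/\ell},\qquad\quad \text{(b)}\quad \Pr[X\ge\mu+d]\le e^{-d^2/(2(\mu+d))}.$$

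Part (a) is in [Hoe63, Theorem 1]. Part (b) is a weakening of [JLR00, Theorem 2.1], which has $\mu+d/3$ in place of $\mu+d$ in the exponent.

The quantity $\mu+d$ in the exponent of (b) is the threshold itself, so (b) can be read as a bound in terms of the observed count. This normalization is familiar from relative deviation bounds (see [CGM13]).

**Corollary 2** *If $X$ is binomial with mean $\mu$ and $s>0$, then $\Pr[X-\mu>\sqrt{2sX}]\le e^{-s}$.*

**Proof:** Let $j$ be the least nonnegative integer with $j-\mu>\sqrt{2sj}$. The event implies $X\ge j$, which by (b) has probability at most $e^{-(j-\mu)^2/(2j)}\le e^{-s}$. $\square$

## 3 Main Theorem

We prove the following.

**Theorem 3**

$$\forall^\delta S\ \ \forall T\in T(\mathcal H)\quad \epsilon(T)\le\hat\epsilon(T)+\min_R\, g(T,S,R,\delta),$$

*where $R$ ranges over the root fragments of $T$ and*

$$g(T,S,R,\delta)=\sum_{v\in L(R)}\frac{\sqrt{|S_v|}}{|S|}\left(\sqrt{\frac{(\ln2)|T_v|}{2}}+2\sqrt{(\ln 2)|A_v|+\ln(2/\delta)}\right).$$

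We make three observations before turning to the proof. The first is that Theorem 3 implies the main theorem of [MM00]. That theorem is the same statement, restricted to trees in which every $S_v$ is nonempty, with $g$ replaced by

$$f(T,S,R,\delta)=\sum_{v\in L(R)}\frac{|S_v|}{|S|}\left(\sqrt{\frac{(\ln2)|T_v|}{2|S_v|}}+2\sqrt{\frac{|A_v|}{|S_v|}}+\frac{2|A_v|}{|S_v|}+2\sqrt{\frac{\ln(2/\delta)}{|S_v|}}+\frac{2\ln(2/\delta)}{|S_v|}\right).$$

Since $\sqrt{(\ln2)|A_v|+\ln(2/\delta)}\le\sqrt{|A_v|}+\sqrt{\ln(2/\delta)}$, we have $g\le f$. This remains true when the third and fifth terms of $f$ are deleted.

Second, Theorem 3 applies to all trees. A node of $L(R)$ that no example reaches contributes zero to $g$, however large its subtree.

Third, the summand of $g$ at $v$ depends on the tree only through $A_v$ and $T_v$. So for a fixed root fragment the subtrees can be optimized separately, and for a fixed tree the best fragment can be found bottom-up as in [MM00, Section 5].

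## 4 Proof of Main Theorem

For a conjunction $A$ and a tree $T$, let $c_A(T)$ be the number of examples in $S_A$ that $T$ classifies correctly. This count is binomial with mean

$$\mu_A(T)=m\Pr\nolimits_D[A(x)=1\text{ and }T(x)=y].$$

We bound its excess over the mean for one conjunction, and then sum over $L(R)$.

**Lemma 4** *Fix $A\in C(\mathcal H)$ and $k>0$. With probability at least $1-2e^{-k}$, every $T\in T(\mathcal H)$ satisfies*

$$c_A(T)-\mu_A(T)\le\sqrt{|S_A|}\left(\sqrt{\frac{(\ln2)|T|}{2}}+2\sqrt k\right).\tag{2}$$

**Proof:** Let $n=|S_A|$ and $p=\Pr_D[A(x)=1]$. We may assume $p>0$, since otherwise both sides vanish almost surely. By Corollary 2, except with probability $e^{-k}$,

$$n-mp\le\sqrt{2kn}.\tag{3}$$

Fix $T$ and write $t=(\ln 2)|T|$, $c=c_A(T)$ and $r=\Pr_D[T(x)=y\mid A(x)=1]$, so that $\mu_A(T)=mpr$. We show that (3) implies (2) for this tree, outside an event of probability at most $e^{-t-k}$.

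If $t\le k$, we apply Corollary 2 to $c$ and use $c\le n$. Except with probability $e^{-t-k}$,

$$c-mpr\le\sqrt{2(t+k)c}\le2\sqrt{kn}.$$

If $t>k$, we use the fact that, given $n$, the count $c$ is binomial with $n$ trials and success probability $r$. By Lemma 1(a), the inequality $c-nr\le\sqrt{(t+k)n/2}$ fails with probability at most $e^{-t-k}$ given any value of $n$ (it cannot fail when $n=0$). The same bound therefore holds unconditionally. When this inequality and (3) both hold,

$$c-mpr=(c-nr)+r(n-mp)\le\sqrt n\left(\sqrt{\frac{t+k}{2}}+\sqrt{2k}\right)\le\sqrt n\left(\sqrt{\frac t2}+2\sqrt k\right).$$

The last step uses $\tfrac12+\sqrt2<2$ and $\sqrt{(t+k)/2}\le\sqrt{t/2}+\tfrac12\sqrt k$, which follows for $t>k$ by squaring.

The total failure probability, over (3) and all trees, is at most $e^{-k}+\sum_T2^{-|T|}e^{-k}\le2e^{-k}$. $\square$

**Proof of Theorem 3:** Apply Lemma 4 to each $A$ with $k=(\ln2)|A|+\ln(2/\delta)$. The failure probabilities sum to at most $\sum_A\delta2^{-|A|}\le\delta$. So with probability at least $1-\delta$, inequality (2) holds for all $A$ and $T$ at once.

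For any tree $T$ and root fragment $R$, each correct prediction of $T$ is made at exactly one node of $L(R)$. Hence

$$m\big(\epsilon(T)-\hat\epsilon(T)\big)=m\big(1-\hat\epsilon(T)\big)-m\big(1-\epsilon(T)\big)=\sum_{v\in L(R)}\big(c_{A_v}(T_v)-\mu_{A_v}(T_v)\big).$$

By (2), the right side is at most $m\,g(T,S,R,\delta)$. $\square$

The case $t\le k$ in Lemma 4 is there only to obtain the constant 2. Using the second argument for every tree, with $\sqrt{t+k}\le\sqrt t+\sqrt k$, would give $\sqrt2+1/\sqrt2\approx2.12$ instead. The steps indicated in [MM00] also give $\sqrt2+1/\sqrt2$ as the coefficient of $\sqrt{\ln(2/\delta)/|S_v|}$, although the last display of that proof records it as $1+\sqrt{(\ln2)/2}$. The proof above confirms that the theorem holds with the constant 2 as stated there.

## 5 Conclusions

The Mansour–McAllester bound follows by bounding the excess of correct predictions at each node of a cut and adding the results. This removes the lower-tail bound, its quadratic inversion and the two corollaries built on it. It also removes the two lower-order terms that the inversion produced, and the requirement that the sample reach every node.
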